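\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{example}{{\sc Example}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\vspace{12pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{\textbf{Symmetric voting under aggregate uncertainty:\\ which incentive constraints survive?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study voting without transfers, with finitely many alternatives and types, when types are drawn independently from an unknown distribution. For every prior over that distribution, we characterize the social choice functions that are limits of {\sl exactly} Bayesian incentive compatible voting rules as the electorate grows. With private values, the answer turns on the regularity of the prior. If its density is smooth and vanishes on the boundary, finitely many linear inequalities survive, and they can rule out the utilitarian optimum. For a topologically generic continuous density vanishing on the boundary, no constraint survives and {\sl every} social choice function is such a limit. Among P\'olya urn priors, the threshold between the two regimes is the impartial anonymous culture. For two families of priors, we also find the exact order of the probability with which a rule has to be overridden to become incentive compatible.
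\end{abstract}

\newpage

\section{Introduction}

In a large electorate one vote hardly matters, so little can be gained by casting it dishonestly. But little can be gained by casting it honestly either. An incentive constraint compares two vanishing quantities, and a rule that gets the comparison wrong does not make honesty an equilibrium. So we ask:
{\sl which decisions can a large electorate reach, without transfers, if truth-telling must be an exact equilibrium?}

Our starting point is Lang and Mishra (2022). They characterize the reduced forms of symmetric voting rules with two alternatives, two types and an exchangeable prior. They also ask for which priors incentive constraints come for free, and what happens in large economies. They answer the second question for independent types, and leave infinite exchangeable priors to a conjecture.\footnote{The conjecture is that the two types face asymptotically equal interim probabilities. Taken literally it fails, because a type is informative about the population. Under random dictatorship the difference converges to $\operatorname{Var}(\theta_a)/(\pi(1-\pi))$, where $\theta_a$ is the share of $a$-types and $\pi$ is its mean. What matters for incentives is the effect of a voter's report when her beliefs are held fixed, and that is what we study.} These are the priors under which the composition of a large electorate is unknown, so that there is something to learn from an election.

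We solve the implementation problem for all such priors. We allow any finite sets of alternatives and types, private or interdependent values, and cardinal or ordinal incentive constraints. The state $\theta$ is the vector of population shares of the types, and a social choice function assigns a lottery to every state. Theorem \ref{theo:main} gives a necessary and sufficient condition for a social choice function to be a limit of incentive compatible voting rules. Each nonnegative combination of incentive constraints defines a derivative of the prior. If this derivative is a finite measure, the combination leaves behind one linear inequality. If it is not, the combination imposes no restriction at all.

The theorem has the following consequences when values are private.

\begin{itemize}
\item {\sl Smooth priors.} If the prior has a smooth density that vanishes on the boundary, each incentive constraint leaves one explicit inequality, and optimal rules maximize a virtual welfare in the limit (Theorem \ref{theo:smooth}). With two alternatives and a density that is positive in the interior, the utilitarian optimum is then out of reach as soon as voters disagree and two supporters of one alternative differ in intensity.

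\item {\sl P\'olya priors.} For the urn models of voting theory, with parameter $\alpha$, there is a sharp threshold (Theorem \ref{theo:polya}). If $\alpha>1$, a list of covariance inequalities survives. If $\alpha\le1$, everything is implementable in the limit. The case $\alpha=1$ is the impartial anonymous culture. There, {\sl any} symmetric rule for $n$ voters becomes incentive compatible after a change on an event of probability $O(1/n)$.

\item {\sl Rough priors.} Everything is implementable in the limit, with strict incentives, under a generic continuous density that vanishes on the boundary. The same holds for a class of priors that includes the ordered probit model with an atomless common shock and three or more types (Theorem \ref{theo:rough}). In particular, the utilitarian optimum needs no money.

\item {\sl Rates.} For priors supported away from the boundary, the incentives that can be given to $n$ voters are determined, up to constants, by the roughness of the prior at scales of order $n^{-1/2}$ (Theorem \ref{theo:rate}). This gives exact rates of convergence for two families of priors.
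\end{itemize}

The closest positive results that we know assume finitely many states (Gerardi, McLean and Postlewaite, 2009) or use transfers (Cr\'emer and McLean, 1988). With a continuum of states and no transfers, correlation and a large population turn out not to be enough, since smooth priors have both. A public decision cannot reward one voter without changing the incentives of all the others. Our results identify when this obstacle can be overcome.

Throughout, the designer knows the prior, and we require truth-telling to be an equilibrium, not the only one. Section \ref{sec:model} sets up the model and Section \ref{sec:main} gives the characterization. Sections \ref{sec:smooth}, \ref{sec:polya} and \ref{sec:rough} treat smooth, P\'olya and rough priors. Section \ref{sec:rate} covers rates, and Section \ref{sec:lit} discusses earlier work. Proofs not given in the text are in Appendix \ref{sec:app}.

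\section{The model}
\label{sec:model}

There are $n$ voters, a set $A$ of $m\ge2$ alternatives, and a set $T$ of $r\ge2$ types. Let $\Theta=\Delta(T)$. This simplex lies in the affine space $H=\{x\in\R^T:\sum_tx_t=1\}$, which has dimension $d=r-1$ and is parallel to $H_0=\{x:\sum_tx_t=0\}$. Densities, gradients and interiors are taken relative to $H$. We write $e_t$ for the unit vectors and $\partial_{ts}$ for the derivative in the direction $e_t-e_s$.

{\sc Prior.} A state $\theta\in\Theta$ is drawn from a probability measure $\mu$. Given $\theta$, types are independent with distribution $\theta$. By de Finetti's theorem, every infinite exchangeable prior has this form. A voter observes only her own type. The {\sl P\'olya prior} with parameters $\alpha_t>0$ has density proportional to $\prod_t\theta_t^{\alpha_t-1}$.

{\sc Voting rule.} A {\sl tally} is a vector $k\in\mathbb Z_+^T$ that counts the reports of each type. A (symmetric) {\sl voting rule} $q$ assigns a lottery $q(k)\in\Delta(A)$ to each tally of $n$ reports. Its {\sl outcome function} is
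\[
P_q(\theta)=\E_\theta[q(k)],
\]
a polynomial on $H$. If $k'$ is the tally of $n-1$ voters, differentiation gives
\begin{equation}\label{eq:deriv}
\partial_{ts}P_q(\theta)=n\,\E_\theta\big[q(k'+e_t)-q(k'+e_s)\big].
\end{equation}

{\sc Incentives.} A voter of type $t$ has a utility vector $u_t(\theta)\in\R^A$, bounded and measurable in $\theta$. We normalize its coordinates to sum to zero. Let $\pi_t=\int\theta_t\,d\mu$. By (\ref{eq:deriv}), her interim loss from reporting $s$, multiplied by $n\pi_t$, is $\int\theta_t\,u_t\cdot\partial_{ts}P_q\,d\mu$.

To cover cardinal and ordinal constraints together, we fix a finite set $J$ of constraints. Constraint $j$ consists of a true type $t_j$, a report $s_j\ne t_j$, and a bounded measurable $u_j:\Theta\to\R^A$ whose coordinates sum to zero. Write $\partial_j=\partial_{t_js_j}$. For smooth $G:H\to\R^A$, define
\begin{equation}\label{eq:I}
I_j(G)=\int\theta_{t_j}\,u_j(\theta)\cdot\partial_jG(\theta)\,d\mu(\theta),\qquad I(G)=(I_j(G))_{j\in J}.
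\end{equation}
A rule $q$ is {\sl incentive compatible} (IC) if $I_j(P_q)\ge0$ for all $j$. It is {\sl strictly} IC if all these inequalities are strict. There are two leading cases.
\begin{itemize}
\item {\sl Bayesian incentive compatibility} (BIC) has one constraint for each pair $t\neq s$, with $u_j=u_t$.
\item In {\sl ordinal Bayesian incentive compatibility} (OBIC), types are strict rankings of $A$. There is one constraint for each pair $t\ne s$ and each $\ell\in\{1,\dots,m-1\}$. Its $u_j$ is the normalized indicator of the top $\ell$ alternatives of $t$.
\end{itemize}
We speak of {\sl private values} in the case of OBIC, and in the case of BIC when every $u_t$ is a nonzero vector that does not depend on $\theta$. In both cases the $u_j$ are constant, and
\begin{equation}\label{eq:pv}
\sum_{j:\,(t_j,s_j)=(t,s)}\lambda_ju_j\ne0\quad\text{whenever these $\lambda_j$ are nonnegative and not all zero.}
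\end{equation}

Two observations will be used repeatedly. First, symmetry costs nothing. Averaging an asymmetric IC mechanism over permutations of the voters gives a symmetric IC rule with the same outcome function. Second, a rule for $n$ voters can be run in a larger electorate by sampling $n$ voters at random. This leaves $P_q$, and hence $I(P_q)$, unchanged.

\section{Implementation in the limit}
\label{sec:main}

A {\sl social choice function} is a measurable map $f:\Theta\to\Delta(A)$.

\begin{defn}
A social choice function $f$ is {\bf implementable in the limit} if there are IC rules $q_n$ for $n$ voters such that $\int|P_{q_n}-f|\,d\mu\to0$. It is {\bf strictly} implementable in the limit if $q_n$ can be chosen strictly IC for all large $n$.
\end{defn}

If $f$ is deterministic, convergence means that $q_n$ selects $f(\theta)$ with probability tending to one. Only the outcome is approximate. The incentive constraints hold exactly for every $n$.

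The constraints (\ref{eq:I}) involve derivatives of $P_{q_n}$, and these need not converge. To obtain a restriction on $f$, we have to move the derivative onto the prior. For $\lambda\in\R^J_+$, let $I_\lambda=\sum_j\lambda_jI_j$ and
\[
\|I_\lambda\|=\sup\{I_\lambda(G):G\text{ smooth},\ |G_a|\le1\text{ for all }a\},\qquad
\Lambda=\{\lambda\in\R^J_+:\|I_\lambda\|<\infty\}.
\]
Suppose $\lambda\in\Lambda$. The Riesz representation theorem gives a finite $\R^A$-valued measure that represents $I_\lambda$. It is supported on $\Theta$, because $I_\lambda(G)$ depends only on the values of $G$ near $\Theta$. Its Lebesgue decomposition with respect to $\mu$ gives
\begin{equation}\label{eq:riesz}
I_\lambda(G)=\int g_\lambda\cdot G\,d\mu+\int G\cdot d\sigma_\lambda,
\end{equation}
where $g_\lambda\in L^1(\mu;\R^A)$ and $\sigma_\lambda$ is singular with respect to $\mu$. When $G$ takes values in $\Delta(A)$, the last term is at most
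\[
S(\lambda)=\int\max_{a\in A}\frac{d\sigma_{\lambda,a}}{d|\sigma_\lambda|}\,d|\sigma_\lambda|.
\]
Thus $S(\lambda)$ is the largest incentive that can be created in states of probability zero.

If $q_n$ is IC, then $0\le I_\lambda(P_{q_n})\le\int g_\lambda\cdot P_{q_n}\,d\mu+S(\lambda)$. Outcome functions are bounded on $\Theta$, so this inequality passes to the limit. Our main theorem shows that nothing else is required of the limit.

\begin{theorem}\label{theo:main}
For any prior $\mu$ and any finite set of constraints, a social choice function $f$ is implementable in the limit if and only if
\begin{equation}\label{eq:main}
\int g_\lambda\cdot f\,d\mu+S(\lambda)\ge0\qquad\forall~\lambda\in\Lambda.
\end{equation}
\end{theorem}

Sufficiency is proved in two steps. A separation argument produces rules close to $f$ whose violations, measured by $I$, tend to zero. Such a violation corresponds to a gain from lying of $o(1/n)$. We then remove the violations exactly, by mixing in a rule that consults a bounded number of voters. The second step uses the finiteness of $J$. It needs no rank condition on beliefs, and it does not assume that a strictly IC rule exists.

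The reason that $\lambda\notin\Lambda$ imposes nothing is simple. In that case an arbitrarily small perturbation of the outcome function can raise $I_\lambda$ by an arbitrarily large amount.

\section{Smooth priors}
\label{sec:smooth}

We call $\mu$ {\sl smooth} if it has a density $\rho$ which, extended by zero outside $\Theta$, has an integrable weak gradient on $H$. Examples are continuously differentiable densities that vanish on the boundary of $\Theta$, and P\'olya priors with all $\alpha_t>1$.

If the $u_j$ are Lipschitz, we can integrate (\ref{eq:I}) by parts. Since $\nabla\rho=0$ almost everywhere on $\{\rho=0\}$, we get
\begin{equation}\label{eq:g}
I_j(G)=\int g_j\cdot G\,d\mu,\qquad g_j=-\frac{\partial_j(\theta_{t_j}u_j\rho)}{\rho}.
\end{equation}
Hence $\Lambda=\R^J_+$, $S=0$ and $g_\lambda=\sum_j\lambda_jg_j$.

\begin{theorem}\label{theo:smooth}
Suppose $\mu$ is smooth and the $u_j$ are Lipschitz.
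\begin{enumerate}
\item A social choice function $f$ is implementable in the limit if and only if
\begin{equation}\label{eq:smooth}
\int g_j\cdot f\,d\mu\ge0\qquad\forall~j\in J.
\end{equation}
\item Let $w:\Theta\to\R^A$ be a bounded measurable objective. The maximum of $\int w\cdot P_q\,d\mu$ over IC rules for $n$ voters is nondecreasing in $n$ and converges to
\begin{equation}\label{eq:dual}
W^*=\min_{\lambda\in\R^J_+}\int\max_{a\in A}\,(w+g_\lambda)_a\,d\mu.
\end{equation}
Some $f$ satisfying (\ref{eq:smooth}) attains $W^*$. For any minimizer $\lambda$, every such $f$ almost surely selects only maximizers of the virtual welfare $w+g_\lambda$, and $\lambda_j=0$ whenever (\ref{eq:smooth}) is strict for $j$.
\end{enumerate}
\end{theorem}

Part 1 is immediate from Theorem \ref{theo:main}. For BIC it consists of $r(r-1)$ inequalities, whatever the number of alternatives. Like Border's (1991) inequalities, they can replace the mechanism in a design problem.

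\subsection{Application: utilitarian rule}

Let $A=\{a,b\}$ and consider BIC with private values. Write $v_t=u_t(a)-u_t(b)\ne0$, and suppose that both signs occur. Take $w(\theta)=\sum_t\theta_tu_t$. Then $\int w\cdot P_q\,d\mu$ equals expected welfare per voter up to $O(n^{-1/2})$, uniformly in $q$.

Let $W^{FB}$ be the first-best value, obtained by choosing $a$ when $v\cdot\theta>0$. Let $W^{ord}$ be the best value among social choice functions that depend only on $\theta_+=\sum_{t:v_t>0}\theta_t$, the share of voters who prefer $a$. It bounds the value of every qualified majority rule.

\begin{prop}\label{prop:util}
In this setting, the following hold.
\begin{enumerate}
\item Suppose $\mu$ is smooth, and its density is continuous and positive in the interior of $\Theta$. Then $W^*=W^{FB}$ if and only if $v$ takes only two values.
\item Suppose $\mu$ is a P\'olya prior with all $\alpha_t>1$, and $v$ takes more than two values. Then $W^{ord}<W^*<W^{FB}$.
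\end{enumerate}
\end{prop}

With independent and identically distributed types, a qualified majority is optimal (Azrieli and Kim, 2014). Under the priors in part 2, an optimal rule makes some use of intensities, but it cannot make full use of them however many voters there are.

\section{P\'olya priors}
\label{sec:polya}

P\'olya priors are a standard model of correlated voters (Berg, 1985). All three possibilities in Theorem \ref{theo:main} occur among them: a derivative can have a density, have a singular part, or fail to be a measure.

\begin{theorem}\label{theo:polya}
Suppose values are private and $\mu$ is a P\'olya prior. A social choice function $f$ is implementable in the limit if and only if
\begin{equation}\label{eq:cov}
\Cov_\mu\Big(u_j\cdot f(\theta),\ \frac{\theta_{t_j}}{\theta_{s_j}}\Big)\ge0\qquad\text{for every $j$ with }\alpha_{s_j}>1.
\end{equation}
If $\alpha_t\le1$ for all $t$, every social choice function is strictly implementable in the limit.
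\end{theorem}

The inequality says that type $t$ should tend to do well when it is common relative to the type $s$ that it might imitate. To understand the threshold, note that a voter is pivotal under a majority-like rule with probability of order $1/n$. The probability that no other voter has type $s$ is of order $n^{-\alpha_s}$. When $\alpha_s\le1$, this rare event is likely enough to discipline false reports of $s$.

At the threshold there is an explicit construction. The {\sl impartial anonymous culture} is the uniform prior, where $\alpha_t=1$ for all $t$ and all tallies are equally likely. Call a tally {\sl full} if every type appears in it.

\begin{prop}\label{prop:iac}
Suppose values are private, $\mu$ is uniform and $n\ge r$. Let $q$ be any rule, and let $\bar p$ be its average over full tallies. Define $\hat q=q$ at full tallies and $\hat q=\bar p$ elsewhere. Then $\hat q$ is IC, and it differs from $q$ with probability at most $r(r-1)/(n+r-1)$.
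\end{prop}

\begin{proof}
Let $z=\hat q-\bar p$. This function vanishes off the full tallies and sums to zero. With $t=t_j$ and $s=s_j$, the number $I_j(P_{\hat q})$ is a positive multiple of
\[
\sum_{k:\,k_t\ge1}k_t\,u_j\cdot\big[z(k)-z(k-e_t+e_s)\big]=\sum_k\big[k_t-(k_t+1)\mathbf 1\{k_s\ge1\}\big]\,u_j\cdot z(k).
\]
The last bracket equals $-1$ at every full tally, so the sum is zero. A given type is absent with probability $(r-1)/(n+r-1)$.
\end{proof}

The rule $\hat q$ does not depend on the utilities. The proposition applies equally to the Borda rule, the utilitarian rule, and the qualified anti-majority rules of Lang and Mishra (2022). It leaves voters indifferent among reports. For large $n$, mixing in a strictly IC rule from Theorem \ref{theo:polya}, with arbitrarily small weight, makes the incentives strict.

\section{When are incentive constraints free?}
\label{sec:rough}

By Theorem \ref{theo:main}, every social choice function is implementable in the limit if and only if $\int\min_ag_{\lambda,a}\,d\mu+S(\lambda)\ge0$ for all $\lambda\in\Lambda$. This holds in particular when $\Lambda=\{0\}$, in which case we call the environment {\sl rough}. We describe two families of priors that lead to rough environments. A {\sl linear field} is a linear map $X:\R^T\to H_0$, regarded as a vector field on $H$.

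\begin{defn}
A prior $\mu$ is {\bf thin} if for every nonzero linear field $X$ there is a smooth $\varphi:H\to\R$ such that
\[
\mu\{\theta:\varphi(\theta)=0,\ X(\theta)\cdot\nabla\varphi(\theta)\ne0\}>0.
\]
\end{defn}

In words, the prior puts mass on a hypersurface that $X$ crosses. A prior with $r$ linearly independent atoms is thin, since $X$ is nonzero at one of the atoms and $\varphi$ can be taken affine. Any mixture that gives positive weight to a thin prior is also thin.

\begin{example}\label{ex:probit}{\rm
Let $r\ge3$ and fix cutoffs $c_1<\dots<c_{r-1}$. The type of voter $i$ is the interval, among the $r$ that they define, which contains $\omega+\epsilon_i$. The $\epsilon_i$ are independent standard normal variables, and $\omega$ is an independent common shock with any atomless distribution. This prior is thin (Appendix \ref{app:rough}).}
\end{example}

The second family has continuous densities. Fix orthonormal coordinates $x_1,\dots,x_d$ on $H$. For $\beta\in(0,1)$, let
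\[
\Psi_\beta(x)=\sum_{l\ge1}2^{-l\beta}\sum_{i=1}^d\cos(2^lx_i).
\]
This Weierstrass function is H\"older continuous with exponent $\beta$.

\begin{defn}
A {\bf $\beta$-Weierstrass prior} has density $\rho_0(1+\eta\Psi_\beta)$, where $\rho_0\ge0$ is infinitely differentiable with compact support in the interior of $\Theta$, and $0<\eta<1/\sup|\Psi_\beta|$.
\end{defn}

Let $\mathcal D$ be the set of continuous probability densities on $\Theta$ that vanish on its boundary. With the uniform distance, it is a complete metric space.

\begin{theorem}\label{theo:rough}
In a rough environment, every social choice function is strictly implementable in the limit. With private values, the environment is rough in each of the following cases.
\begin{enumerate}
\item The prior is thin.
\item The prior is $\beta$-Weierstrass for some $\beta\in(0,1)$.
\item The density of the prior lies in a certain dense $G_\delta$ subset of $\mathcal D$, which depends neither on the alternatives nor on the preferences.
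\end{enumerate}
\end{theorem}

So a uniformly small change in the density can eliminate the welfare loss in Proposition \ref{prop:util}. In the ordinal model we can also dispense with lotteries.

\begin{cor}\label{cor:det}
Let $m\ge3$, let $T$ be the set of all strict rankings, and consider OBIC. Suppose the environment is rough and the support of $\mu$ lies in the interior of $\Theta$. Then every social choice function is the limit of rules that, for all large $n$, are deterministic, symmetric, ex-post Pareto efficient and strictly OBIC.
\end{cor}

By contrast, for generic independent priors, deterministic and unanimous OBIC rules are dictatorial (Majumdar and Sen, 2004).

\section{Finite economies}
\label{sec:rate}

We now ask how strong the incentives given to $n$ voters can be. For $\lambda\in\Delta(J)$, let
\[
\Gamma_n(\lambda)=\max\{I_\lambda(P_q):q\text{ is a rule for $n$ voters}\}.
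\]
Let $\gamma_h$ be the centered Gaussian density on $H_0$ with covariance $h^2\,\mathrm{Id}$, and let
\[
R_\lambda(h)=\sup\{I_\lambda(\gamma_h*G):G\text{ measurable},\ |G_a|\le1\text{ for all }a\}.
\]
This is the norm of $I_\lambda$ after blurring at scale $h$. It is always finite, and $R_\lambda(h)\le\|I_\lambda\|$.

\begin{theorem}\label{theo:rate}
For any prior and constraints, there is $C$ such that for all $n\ge2$ and $\lambda\in\Delta(J)$,
\begin{equation}\label{eq:lower}
\Gamma_n(\lambda)\ge\frac1{2m}R_\lambda\big(2/\sqrt n\big)-C.
\end{equation}
If the support of $\mu$ lies in the interior of $\Theta$, there are also $c,C'>0$ such that for all such $n$ and $\lambda$,
\begin{equation}\label{eq:upper}
\Gamma_n(\lambda)\le C'R_\lambda\big(c/\sqrt n\big)+C'.
\end{equation}
\end{theorem}

The {\sl override probability} $\varepsilon(q)$ of a rule $q$ is the least $\varepsilon\in[0,1]$ such that $(1-\varepsilon)q+\varepsilon q'$ is IC for some rule $q'$. The resulting rule follows $q$ with probability at least $1-\varepsilon$ at {\sl every} tally.

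\begin{cor}\label{cor:rate}
Suppose values are private. Let $\mu$ be a $\beta$-Weierstrass prior, or a thin prior with support in the interior of $\Theta$, in which case put $\beta=0$. Let $q_n$ be rules for $n$ voters with $I(P_{q_n})$ bounded below. Then $\varepsilon(q_n)=O(n^{-(1-\beta)/2})$. If also $\limsup_nI_j(P_{q_n})<0$ for some $j$, then $\varepsilon(q_n)$ is exactly of order $n^{-(1-\beta)/2}$.
\end{cor}

Both hypotheses hold for $q_n(k)=f(k/n)$ when $f:H\to\Delta(A)$ is smooth and $I_j(f)<0$ for some $j$ (Lemma \ref{lem:poly}). The first also holds for the two-alternative utilitarian rule, which chooses $a$ when $v\cdot k>0$, under a Weierstrass prior. Indeed, a bounded density gives each tally probability $O(n^{-d})$, and a voter is pivotal at only $O(n^{d-1})$ tallies.

\section{Relation to the literature}
\label{sec:lit}

Lang and Mishra (2022) describe what is feasible for a fixed number of voters, in the tradition of Border (1991). We take from them the exchangeable setting and the questions about free incentive constraints and large economies. Our proofs do not use their results.

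That correlation relaxes incentive constraints is the lesson of Cr\'emer and McLean (1988). McLean and Postlewaite (2002) show that small rewards suffice for informationally small agents. Gerardi, McLean and Postlewaite (2009) replace such rewards by small distortions of a public decision, in a model with finitely many states. The finitely supported case of Theorem \ref{theo:rough} should be regarded as a version of their insight. Overriding a rule with small probability is also the idea behind virtual implementation (Abreu and Matsushima, 1992). We add a necessary and sufficient condition for arbitrary priors, the role of the regularity of the prior, and the rates. We are not aware of earlier results of this kind for a continuum of states.

Several papers study design without transfers under correlation for a fixed number of agents. Schmitz and Tr\"oger (2012) show that correlation can make majority rule suboptimal. Bhargava, Majumdar and Sen (2015) obtain OBIC rules under positively correlated beliefs. Kattwinkel, Niemeyer, Preusser and Winter (2022) study agents with fixed and opposed preferences. Kattwinkel and Winter (2024) solve the two-state jury problem by a Lagrangian method and find that optimal rules can be non-monotone; see also Wolinsky (2002). Their use of extreme tallies to give incentives resembles Proposition \ref{prop:iac}.

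With independent types, efficiency and Bayesian incentive compatibility generally conflict (B\"orgers and Postl, 2009; Kikuchi and Koriyama, 2023), unless many decisions are linked (Jackson and Sonnenschein, 2007). Best, Quigley, Saeedi and Shourideh (2025) derive limiting incentive constraints for many biased senders with independent signals. As in our Theorem \ref{theo:smooth}, their constraints do not disappear in the limit. Azevedo and Budish (2019) ask only that gains from lying vanish, which is much weaker than our requirement. That pivot probabilities are of order $1/n$ under aggregate uncertainty is shown by Chamberlain and Rothschild (1981).

On the technical side, Rahman (2012) uses duality to relate virtual enforcement with transfers to the detectability of deviations. Vector fields $X$ for which $X\mu$ has a well-behaved divergence underlie the calculus with respect to a measure of Bouchitt\'e, Buttazzo and Seppecher (1997). We also use Bernstein polynomials, Hoffman's (1952) error bound, and Lindeberg's replacement method.

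\appendix

\section{Missing proofs}
\label{sec:app}

Let $p_0$ be the uniform lottery, and let $\R^A_0$ be the set of vectors whose coordinates sum to zero. If $|G_a|\le1$ for all $a$, and $\bar G$ is the average of the coordinates of $G$, then
\begin{equation}\label{eq:tilde}
\widetilde G=p_0+\frac{G-\bar G\mathbf 1}{2m}
\end{equation}
takes values in $\Delta(A)$. For smooth $G$ we have $I(\widetilde G)=I(G)/(2m)$, because $u_j\in\R_0^A$.

\subsection{Three lemmas}

\begin{lemma}\label{lem:poly}
(a) Let $P:H\to\Delta(A)$ be smooth and $q_n(k)=P(k/n)$. Then $P_{q_n}\to P$ uniformly on $\Theta$, and $I(P_{q_n})\to I(P)$.

(b) Let $\mathcal G$ be a finite-dimensional space of polynomials $H\to\R^A_0$ of degree at most $n_0$. For every $G$ in some neighborhood of zero in $\mathcal G$, the function $p_0+G$ is the outcome function of a rule for $n_0$ voters.
\end{lemma}

\begin{proof}
(a) We have $\E_\theta|k/n-\theta|\le n^{-1/2}$, which gives the first claim. By (\ref{eq:deriv}), $\partial_{ts}P_{q_n}(\theta)$ is the expected average of $\partial_{ts}P$ over the segment from $(k'+e_s)/n$ to $(k'+e_t)/n$. So it converges to $\partial_{ts}P(\theta)$ uniformly on $\Theta$.

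(b) Multiply monomials by powers of $\sum_t\theta_t$ to make $G$ homogeneous of degree $n_0$. This writes $G(\theta)=\E_\theta[g(k)]$, where $g(k)\in\R_0^A$ depends linearly on $G$. For small $G$, each $p_0+g(k)$ is a lottery.
\end{proof}

\begin{lemma}\label{lem:repair}
There are $n_0$ and $C$ with the following property. If $\delta>0$ and $q$ is a rule for $n\ge n_0$ voters with $I_j(P_q)\ge-\delta$ for all $j$, then $(q+C\delta q')/(1+C\delta)$ is IC for some rule $q'$.
\end{lemma}

\begin{proof}
Let $Y\subseteq\R^J$ be the linear space of vectors $I(G)$, where $G:H\to\R_0^A$ is a polynomial. It contains $y=I(P_q)=I(P_q-p_0)$.

Hoffman's (1952) theorem states that, for a consistent finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. Apply it in $Y$ to the system of nonnegativity constraints, which is solved by zero. We get $z\in Y$ with $y+z\ge0$ and $|z|\le C_1\delta$, where $C_1$ depends only on $Y$.

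Choose polynomials whose images under $I$ form a basis of $Y$, and apply Lemma \ref{lem:poly}(b) to their span. This gives $n_0$ and $c_1>0$ such that every vector in $Y$ of length at most $c_1$ equals $I(P_{q'})$ for a rule $q'$ for $n_0$ voters. By sampling, the same holds for $n$ voters. Put $C=C_1/c_1$, and choose $q'$ with $I(P_{q'})=z/(C\delta)$. The mixture in the statement has incentive vector $(y+z)/(1+C\delta)\ge0$.
\end{proof}

\begin{lemma}\label{lem:strict}
Suppose $\|I_\lambda\|>0$ for every nonzero $\lambda\in\R^J_+$. Then every social choice function that is implementable in the limit is strictly so.
\end{lemma}

\begin{proof}
Suppose the space $Y$ above contains no strictly positive vector. Separating it from the open positive orthant gives a nonzero $\lambda\ge0$ orthogonal to $Y$. Then $I_\lambda$ vanishes on all outcome functions. By Lemma \ref{lem:poly}(a) and (\ref{eq:tilde}), $\|I_\lambda\|=0$, a contradiction. Hence Lemma \ref{lem:poly}(b) yields a strictly IC rule. For large $n$, mix it into $q_n$ with weight $1/n$.
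\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}

\begin{proof}
Necessity was shown in the text. Suppose $f$ satisfies (\ref{eq:main}). Let $\mathcal S$ be the set of smooth maps $H\to\Delta(A)$. For any finite measure $\nu$ on $\Theta$, the set $\mathcal S$ is $L^1(\nu)$-dense among the measurable maps into $\Delta(A)$. To see this, approximate by a continuous map, compose with the nearest-point projection onto $\Delta(A)$, and mollify.

\medskip\noindent{\sc Step 1.} We claim that $(f,0)$ lies in the closure of the convex set
\[
\{(P,\ I(P)-y):P\in\mathcal S,\ y\in\R^J_+\}\subseteq L^1(\mu;\R^A)\times\R^J.
\]
If not, the Hahn--Banach theorem gives $\zeta\in L^\infty(\mu;\R^A)$ and $\lambda\in\R^J$ that separate them strictly. As $y$ ranges over $\R^J_+$, we must have $\lambda\ge0$, and
\begin{equation}\label{eq:sep}
\sup_{P\in\mathcal S}\Big[\int\zeta\cdot P\,d\mu+I_\lambda(P)\Big]<\int\zeta\cdot f\,d\mu.
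\end{equation}
In particular, $I_\lambda$ is bounded above on $\mathcal S$. By (\ref{eq:tilde}), $\lambda\in\Lambda$, so (\ref{eq:riesz}) applies.

Let $N$ be a Borel set with $\mu(N)=0$ that carries $\sigma_\lambda$. Define $\hat f=f$ outside $N$. On $N$, let $\hat f$ select an alternative that maximizes $d\sigma_{\lambda,a}/d|\sigma_\lambda|$. Approximate $\hat f$ by members of $\mathcal S$ in $L^1(\nu)$, where $\nu=(1+|g_\lambda|)\mu+|\sigma_\lambda|$. This shows that the supremum in (\ref{eq:sep}) is at least
\[
\int\zeta\cdot f\,d\mu+\int g_\lambda\cdot f\,d\mu+S(\lambda)\ \ge\ \int\zeta\cdot f\,d\mu,
\]
a contradiction.

\medskip\noindent{\sc Step 2.} Fix $\delta>0$. By Step 1 and Lemma \ref{lem:poly}(a), there is a rule $q$ for some $n\ge n_0$ with $\int|P_q-f|\,d\mu\le\delta$ and $I_j(P_q)\ge-\delta$ for all $j$. Lemma \ref{lem:repair} gives an IC rule whose outcome function is within $(1+2C)\delta$ of $f$ in $L^1(\mu)$. By sampling, this outcome function is available in every larger electorate. Since $C$ does not depend on $\delta$, letting $\delta\to0$ gives the required sequence. Constant rules can be used for its initial terms.
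\end{proof}

\subsection{Proofs of Theorem \ref{theo:smooth} and Proposition \ref{prop:util}}

\noindent{\sc Proof of Theorem \ref{theo:smooth}.}

\begin{proof}
Only part 2 remains. Social choice functions form a weak$^*$ compact convex subset of $L^\infty(\mu;\R^A)$. So $\int w\cdot f\,d\mu$ attains a maximum $W$ subject to (\ref{eq:smooth}). The outcome function of every IC rule satisfies (\ref{eq:smooth}) by (\ref{eq:g}). Sampling and part 1 then show that the optimal values for $n$ voters are nondecreasing and converge to $W$.

For any social choice function $f$, let $\delta(f)\ge0$ be its largest violation of (\ref{eq:smooth}). Approximate $f$ by outcome functions in $L^1((1+\sum_j|g_j|)\mu)$, and apply Lemma \ref{lem:repair} with any $\delta>\delta(f)$. This gives $\int w\cdot f\,d\mu\le W+K\delta(f)$, with $K$ independent of $f$. Therefore
\[
W=\max_f\ \min_{\lambda\ge0,\ \sum_j\lambda_j\le K}\int(w+g_\lambda)\cdot f\,d\mu.
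\]
By the minimax theorem, some $\lambda\ge0$ satisfies $W=\int\max_a(w+g_\lambda)_a\,d\mu$. On the other hand, for an optimal $f$ and any $\lambda\ge0$,
\[
W=\int w\cdot f\,d\mu\le\int(w+g_\lambda)\cdot f\,d\mu\le\int\max_a(w+g_\lambda)_a\,d\mu.
\]
So $W=W^*$. At a minimizer both inequalities are equalities, which gives the last two claims.
\end{proof}

\noindent{\sc Proof of Proposition \ref{prop:util}.}

\begin{proof}
Let $z\in\R^T$ have nonzero coordinates of both signs, and let $\bar z$ be its projection onto $H_0$. Let $f_z$ choose $a$ if $z\cdot\theta>0$, and $b$ otherwise. For the constraint $j=(t,s)$, the divergence theorem gives
\begin{equation}\label{eq:half}
\int g_j\cdot f_z\,d\mu=-v_t\int_{z\cdot\theta>0}\partial_{ts}(\theta_t\rho)\,d\theta=\frac{v_t(z_t-z_s)}{|\bar z|}\int_{z\cdot\theta=0}\theta_t\rho.
\end{equation}
The last integral is with respect to surface measure, and it is positive.

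For part 1, note that $f_v$ is the unique first-best function up to null sets, and that $W^*$ is attained. So $W^*=W^{FB}$ if and only if $v_t(v_t-v_s)\ge0$ for all $t,s$. This holds exactly when types of the same sign have the same value.

For part 2, recall that under a P\'olya prior the relative shares within each sign are independent of $\theta_+$. So $\E[v\cdot\theta\mid\theta_+]$ is an increasing affine function of $\theta_+$ that vanishes at some $c\in(0,1)$. Hence $W^{ord}$ is attained by $f_z$ with $z_t=\mathbf 1\{v_t>0\}-c$. By (\ref{eq:half}), this function satisfies (\ref{eq:smooth}), strictly when $v_tv_s<0$.

Suppose that it attains $W^*$, and let $\lambda$ minimize (\ref{eq:dual}). Then $\lambda_{ts}=0$ when $v_tv_s<0$. By (\ref{eq:g}), the virtual welfare of $a$ minus that of $b$ is
\[
V(\theta)=v\cdot\theta+\sum_{t\ne s}\lambda_{ts}v_t\Big((\alpha_s-1)\frac{\theta_t}{\theta_s}-\alpha_t\Big).
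\]
It is continuous in the interior of $\Theta$, nonnegative for $\theta_+>c$, and nonpositive for $\theta_+<c$. So it vanishes on the slice $\theta_+=c$.

If some $\lambda_{ts}>0$, let $\theta_s\to0$ along this slice, keeping the other coordinates bounded away from zero. All terms with denominator $\theta_s$ have the sign of $v_s$ or vanish, so $|V|\to\infty$, which is impossible. Thus $\lambda=0$, and $v\cdot\theta=0$ on the slice. But then types of the same sign have the same value, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{theo:polya}}

\begin{proof}
{\sc Step 1.} Fix $j$, and write $t=t_j$ and $s=s_j$. On each segment of $\Theta$ parallel to $e_t-e_s$, the function $\theta_t\rho$ is a multiple of $\theta_t^{\alpha_t}\theta_s^{\alpha_s-1}$. Integrate by parts along these segments. If $\alpha_s>1$, there is no boundary term. Since $\E_\mu[\theta_t/\theta_s]=\alpha_t/(\alpha_s-1)$, we get
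\begin{equation}\label{eq:big}
I_j(G)=\int\Big((\alpha_s-1)\frac{\theta_t}{\theta_s}-\alpha_t\Big)u_j\cdot G\,d\mu=(\alpha_s-1)\Cov_\mu\Big(u_j\cdot G,\frac{\theta_t}{\theta_s}\Big).
\end{equation}
If $\alpha_s=1$, there is a boundary term at $\theta_s=0$, and
\begin{equation}\label{eq:one}
I_j(G)=\int u_j\cdot G\,d\tau_j-\alpha_t\int u_j\cdot G\,d\mu.
\end{equation}
Here $\tau_j$ is a positive measure on the face $\{\theta_s=0\}$. Its mass is $\alpha_t$, because $I_j$ vanishes on constants.

\medskip\noindent{\sc Step 2.} Suppose $\lambda\ge0$ gives positive weight to a constraint with report $s$. We show that $\|I_\lambda\|=\infty$ if $\alpha_s<1$, and that $\|I_\lambda\|>0$ if $\alpha_s=1$.

Let $b(\theta)=\sum_{j:s_j=s}\lambda_j\theta_{t_j}u_j$. By (\ref{eq:pv}), there is a point $\theta^\circ$ in the relative interior of the face $\{\theta_s=0\}$ with $z:=b(\theta^\circ)\ne0$. Take a smooth $\chi:H\to[0,1]$ that equals one near $\theta^\circ$ and is supported where $b\cdot z>0$. Take a smooth nonincreasing $\psi:\R\to[0,1]$ with $\psi=0$ on $[1,\infty)$ and $\psi'\le-1$ on $[1/3,2/3]$. The functions $G_h=\chi\,\psi(\theta_s/h)\,z$ are uniformly bounded.

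In $I_\lambda(G_h)$, consider the terms in which the derivative falls on $\chi$, and the terms with $t_j=s$. The latter carry a factor $\theta_s$. So all these integrands are uniformly bounded and vanish for $\theta_s>h$, and their integrals tend to zero as $h\to0$. The remaining terms sum to
\[
\frac1h\int\chi\,(b\cdot z)\,|\psi'(\theta_s/h)|\,d\mu\ \ge\ c\,h^{\alpha_s-1}
\]
for some $c>0$ and all small $h$. This proves both claims.

\medskip\noindent{\sc Step 3.} By (\ref{eq:big}) and Theorem \ref{theo:main}, condition (\ref{eq:cov}) is necessary. Conversely, suppose it holds, and let $\lambda\in\Lambda$. By Step 2, $\lambda_j=0$ whenever $\alpha_{s_j}<1$. Let $J_1=\{j:\alpha_{s_j}=1\}$ and $\bar f=\int f\,d\mu$. By Step 1 and (\ref{eq:cov}),
\[
\int g_\lambda\cdot f\,d\mu\ge-\sum_{j\in J_1}\lambda_j\alpha_{t_j}\,u_j\cdot\bar f,\qquad\sigma_\lambda=\sum_{j\in J_1}\lambda_ju_j\tau_j.
\]
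As $\bar f$ is a lottery, $S(\lambda)\ge\bar f\cdot\sigma_\lambda(\Theta)=\sum_{j\in J_1}\lambda_j\alpha_{t_j}u_j\cdot\bar f$. So (\ref{eq:main}) holds. If all $\alpha_t\le1$, strictness follows from Step 2 and Lemma \ref{lem:strict}.
\end{proof}

\subsection{Proofs for Section \ref{sec:rough}}
\label{app:rough}

Fix a norm on the finite-dimensional space of linear fields. For a linear field $X$, define
\[
R_X(h)=\sup_{|g|\le1}\int X\cdot\nabla(\gamma_h*g)\,d\mu,
\]
where $g$ ranges over measurable real functions. With private values,
\[
I_\lambda(G)=\sum_a\int X_{\lambda,a}\cdot\nabla G_a\,d\mu,\qquad X_{\lambda,a}(\theta)=\sum_j\lambda_ju_j(a)\,\theta_{t_j}(e_{t_j}-e_{s_j}).
\]
For $s\ne t$, coordinate $s$ of $X_{\lambda,a}(e_t)$ is minus coordinate $a$ of the sum in (\ref{eq:pv}). So the fields $X_{\lambda,a}$ are not all zero when $\lambda\ge0$ is nonzero. Using compactness for the second claim, we obtain
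\begin{equation}\label{eq:fields}
R_\lambda(h)=\sum_aR_{X_{\lambda,a}}(h),\qquad\min_{\lambda\in\Delta(J)}\sum_a|X_{\lambda,a}|>0.
\end{equation}

\begin{lemma}\label{lem:exp}
Let $\mu$ be $\beta$-Weierstrass, or thin with $\beta=0$. There are $c,C>0$ such that for all small $h$ and all linear fields $X$,
\[
c|X|h^{\beta-1}\le R_X(h)\le C|X|h^{\beta-1}.
\]
\end{lemma}

\begin{proof}
For the lower bounds we use the following fact. If a family of linear functionals separates the points of a finite-dimensional space, then a finite subfamily does, and the largest of their absolute values is a norm. Pointwise convergence to these finitely many functionals is uniform on the unit sphere.

\medskip\noindent{\sc Thin priors.} The upper bound follows from $\int|\nabla\gamma_h|=O(1/h)$. For the lower bound, let $\varphi$ be smooth, and let $\chi$ be smooth with compact support and $|\chi|\le1$. Put $g_h=\chi\tanh(\varphi/h)$. If $Z$ is standard normal on $H_0$, then
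\[
h\nabla(\gamma_h*g_h)(\theta)=\E\big[(\chi\,\tanh'(\varphi/h)\,\nabla\varphi)(\theta+hZ)\big]+O(h).
\]
This is uniformly bounded. As $h\to0$, it tends to zero if $\varphi(\theta)\ne0$. If $\varphi(\theta)=0$, it tends to $\chi(\theta)\kappa(\theta)\nabla\varphi(\theta)$, where $\kappa(\theta)=\E\tanh'(\nabla\varphi(\theta)\cdot Z)>0$. Hence
\[
h\int X\cdot\nabla(\gamma_h*g_h)\,d\mu\ \longrightarrow\ \int_{\{\varphi=0\}}\chi\,\kappa\,X\cdot\nabla\varphi\,d\mu.
\]
Given $X\ne0$, take $\varphi$ from the definition of thinness, and take $\chi$ equal on $\Theta$ to a small positive multiple of $X\cdot\nabla\varphi$. The limit is then positive. So the limiting functionals separate linear fields.

\medskip\noindent{\sc Weierstrass priors.} Here $R_X(h)$ is the $L^1$ norm of $\operatorname{div}(\gamma_h*(X\rho))$. The function $X\rho$ is $\beta$-H\"older with compact support, and $\int\nabla\gamma_h=0$. So
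\[
R_X(h)\le\int|\nabla\gamma_h(y)|\ \|(X\rho)(\cdot-y)-X\rho\|_{L^1}\,dy\le C|X|h^{\beta-1}.
\]

For the lower bound, let $b_1,\dots,b_d$ be the coordinate vectors, and write $\widehat F(\xi)=\int e^{-\mathrm i\xi\cdot x}F(x)\,dx$. Fix $i$ and a frequency $\xi_0$. Choose $l$ with $2^l\le1/h<2^{l+1}$, and put $\xi=2^lb_i+\xi_0$. Testing with the real and imaginary parts of $e^{-\mathrm i\xi\cdot x}$ gives
\[
2R_X(h)\ge e^{-h^2|\xi|^2/2}\,\big|\xi\cdot\widehat{X\rho}(\xi)\big|.
\]
The exponential factor is bounded away from zero for small $h$. Expanding the cosines,
\[
\widehat{X\rho}(\xi)=\widehat{X\rho_0}(\xi)+\frac\eta2\sum_{l',\,i',\,\pm}2^{-l'\beta}\,\widehat{X\rho_0}\big(\xi\pm2^{l'}b_{i'}\big).
\]
One term has argument $\xi_0$. All other arguments have length at least $2^{l-1}-|\xi_0|$, the coefficients are summable, and $\widehat{X\rho_0}$ decays faster than any power. Therefore
\[
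2^{-l(1-\beta)}\,\xi\cdot\widehat{X\rho}(\xi)\ \longrightarrow\ \frac\eta2\,b_i\cdot\widehat{X\rho_0}(\xi_0).
\]
As $i$ and $\xi_0$ vary, these functionals separate linear fields, because $\rho_0$ is positive on an open set.
\end{proof}

\noindent{\sc Proof of Theorem \ref{theo:rough}.}

\begin{proof}
If $\Lambda=\{0\}$, condition (\ref{eq:main}) always holds, and Lemma \ref{lem:strict} gives strictness. Cases 1 and 2 follow from Lemma \ref{lem:exp} and (\ref{eq:fields}), since $\|I_\lambda\|\ge R_\lambda(h)$ for every $h$.

For case 3, let $\mathcal D_L$ be the set of densities in $\mathcal D$ for which some $X$ with $|X|=1$ has $R_X(h)\le L$ for all $h$. For fixed $g$ and $h$, the integral defining $R_X(h)$ is jointly continuous in $X$ and the density. The unit sphere is compact, so $\mathcal D_L$ is closed.

By Lemma \ref{lem:exp}, $\mathcal D_L$ contains no Weierstrass density. Such densities are dense in $\mathcal D$: first approximate by a smooth density with compact support in the interior, then take $\eta$ small and normalize. By Baire's theorem, the complement of $\bigcup_{L\in\mathbb N}\mathcal D_L$ is a dense $G_\delta$. On it, $\sup_hR_X(h)=\infty$ for all $X\ne0$, and (\ref{eq:fields}) gives roughness.
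\end{proof}

\noindent{\sc Proof of the claim in Example \ref{ex:probit}.}

\begin{proof}
Use the cumulative shares $y_l=\theta_1+\dots+\theta_l$ as affine coordinates on $H$. In state $\omega$ we have $y_l=\Phi(c_l-\omega)$, where $\Phi$ is the normal distribution function. The components $L_l$ of a linear field $X$ in these coordinates are affine functions of $y$.

Suppose the condition defining thinness fails for $X$. For $i\ne l$, apply this to
\[
\varphi=\Phi^{-1}(y_l)-\Phi^{-1}(y_i)-c_l+c_i,
\]
multiplied by cutoffs that equal one on increasing compact subsets of the interior. We get $L_l/\Phi'(c_l-\omega)=L_i/\Phi'(c_i-\omega)$ almost surely. Both sides are analytic in $\omega$, whose distribution is atomless, so the identity holds for all $\omega$. Thus, as functions of $\omega$, $L_l=Ke^{(c_l-c_i)\omega}L_i$ for some $K>0$.

Let $\mathcal E$ be the linear span of the functions $e^{-\omega^2/2+b\omega}$, $b\in\R$. The derivatives of $L_l$ and $L_i$ with respect to $\omega$ lie in $\mathcal E$. Differentiating the identity shows that $L_i\in\mathcal E$. The derivative of a nonzero member of $\mathcal E$ is not in $\mathcal E$, because the functions $e^{b\omega}$ and $\omega e^{b\omega}$, $b\in\R$, are linearly independent. So $L_i=0$ for all $\omega$. The functions $1,\Phi(c_1-\omega),\dots,\Phi(c_{r-1}-\omega)$ are linearly independent, so $L_i$ vanishes on $H$. This holds for every $i$, and hence $X=0$.
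\end{proof}

\noindent{\sc Proof of Corollary \ref{cor:det}.}

\begin{proof}
Fix $f$ and $\epsilon>0$. Theorem \ref{theo:rough} gives a strictly IC rule whose outcome function $P$ is within $\epsilon$ of $f$ in $L^1(\mu)$. Let $q$ be its version for $n$ voters, obtained by sampling. Independently for each tally $k$, draw an alternative $\hat q(k)$ from $q(k)$. Every realization of $\hat q$ is a deterministic symmetric rule.

On the support of $\mu$, all coordinates are at least some $\delta>0$. By Stirling's formula, each tally then has probability $O(n^{-d/2})$, uniformly in $\theta$. So $\E_\theta[(\hat q-q)(k'+e_t)]$ has mean zero and variance $O(n^{-d/2})$ over the draws. By (\ref{eq:deriv}), the expectation of
\[
\int|P_{\hat q}-P|\,d\mu+|I(P_{\hat q})-I(P)|
\]
is $O(n^{1-d/4})$. This tends to zero, since $d=m!-1\ge5$. Choose a realization for which the displayed quantity is at most its expectation.

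At a full tally every alternative is Pareto efficient. At any other tally, replace $\hat q(k)$ by the top alternative of some type that is present. This changes the displayed quantity by $O(n(1-\delta)^n)$. For all large $n$, the resulting rule is strictly IC and within $2\epsilon$ of $f$. Letting $\epsilon\to0$ slowly with $n$ completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{theo:rate} and Corollary \ref{cor:rate}}

\noindent{\sc Proof of Theorem \ref{theo:rate}.}

\begin{proof}
Let $Z$ be standard normal on $H_0$. All error terms below are uniform in $G$, $q$, $\theta$ and $\lambda$.

\medskip\noindent{\sc Lower bound.} The idea is to add just enough noise to the tally to make the total noise nearly Gaussian with a fixed covariance. For $x\in\Theta$, let $\Sigma(x)=\operatorname{diag}(x)-xx^\top$, viewed as an operator on $H_0$. It satisfies $0\preceq\Sigma(x)\preceq\mathrm{Id}$. Let $G$ be measurable with $|G_a|\le1$. For symmetric $B$ with $0\preceq B\preceq\mathrm{Id}$, put
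\[
F(y,B)=\E\,G\big(y+n^{-1/2}(4\,\mathrm{Id}-B)^{1/2}Z\big),\qquad\psi(x)=F(x,\Sigma(x)).
\]
The eigenvalues of $4\,\mathrm{Id}-B$ lie in $[3,4]$. Differentiating the Gaussian density shows that a derivative of $F$ of order $i$ in $y$, and of any fixed order in $B$, is $O(n^{i/2})$. Write $F_{ts}$ for the derivative in $y$ along $e_t-e_s$.

Fix $\theta\in\Theta$, and let $y=(k'+\theta)/n\in\Theta$. The points $(k'+e_t)/n$ and $(k'+e_s)/n$ are within $O(1/n)$ of $y$, and the second derivatives of $\psi$ are $O(n)$. Hence
\begin{align*}
n\Big[\psi\Big(\frac{k'+e_t}n\Big)-\psi\Big(\frac{k'+e_s}n\Big)\Big]
&=\partial_{ts}\psi(y)+O(1)=F_{ts}(y,\Sigma(y))+O(1)\\
&=F_{ts}(y,\Sigma(\theta))+O\big(1+\sqrt n\,|y-\theta|\big).
\end{align*}
The last error has expectation $O(1)$.

Now $y-\theta$ is a sum of $n-1$ independent centered vectors, each of size $O(1/n)$ and with covariance $\Sigma(\theta)/n^2$. Replace them one at a time by centered Gaussian vectors with the same covariance. The third derivatives of $F_{ts}$ in $y$ are $O(n^2)$. By Taylor's theorem, each replacement changes $\E F_{ts}(y,\Sigma(\theta))$ by $O(n^2\cdot n^{-3})$, so the total change is $O(1)$. After all replacements the Gaussian covariances add, and the expectation equals
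\[
F_{ts}\big(\theta,\Sigma(\theta)/n\big)=F_{ts}(\theta,0)+O(1)=\partial_{ts}(\gamma_{2/\sqrt n}*G)(\theta)+O(1).
\]
Define the rule $q(k)=\widetilde\psi(k/n)$ as in (\ref{eq:tilde}). By (\ref{eq:deriv}),
\[
I_\lambda(P_q)=\frac1{2m}I_\lambda(\gamma_{2/\sqrt n}*G)+O(1).
\]
Taking the supremum over $G$ gives (\ref{eq:lower}).

\medskip\noindent{\sc Upper bound.} Let $\Theta_\delta=\{\theta\in\Theta:\theta_t\ge\delta\text{ for all }t\}$, and choose $\delta>0$ such that $\mu(\Theta_{2\delta})=1$. Put $h^2=\delta/(2n)$. Let $q$ be any rule, let $\theta\in\Theta_\delta$, and let $z\in\mathbb C^T$ satisfy $\sum_tz_t=0$. If $t_1,\dots,t_n$ are the types of the voters, then
\[
P_q(\theta+z)=\E_\theta\Big[q(k)\prod_{i=1}^n\Big(1+\frac{z_{t_i}}{\theta_{t_i}}\Big)\Big].
\]
By the Cauchy--Schwarz inequality, each coordinate has modulus at most
\[
\Big(1+\sum_t\frac{|z_t|^2}{\theta_t}\Big)^{n/2}\le e^{|z|^2/(4h^2)}.
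\]
Define the real polynomial $G(x)=\E P_q(x+\mathrm ihZ)$. If $Z'$ is an independent copy of $Z$, every nonconstant monomial in the orthonormal coordinates of $Z'+\mathrm iZ$ has mean zero. Hence $\gamma_h*G=P_q$. Since $\E e^{|Z|^2/4}=2^{d/2}$, we also have
\[
|G_a(\theta+y)|\le2^{d/2}e^{|y|^2/(4h^2)}\qquad\forall~\theta\in\Theta_\delta,\ y\in H_0.
\]
Write $G=G^1+G^2$ with $G^1=G\,\mathbf 1_{\Theta_\delta}$. Taking $y=0$ shows that $I_\lambda(\gamma_h*G^1)\le2^{d/2}R_\lambda(h)$. For $\theta\in\Theta_{2\delta}$, we have $G^2(\theta+y)=0$ when $|y|\le\delta$. Therefore
\[
|\nabla(\gamma_h*G^2_a)(\theta)|\le2^{d/2}\int_{|y|>\delta}\frac{|y|}{h^2}\,\gamma_h(y)\,e^{|y|^2/(4h^2)}\,dy=O(1).
\]
Adding the two parts gives (\ref{eq:upper}) with $c=\sqrt{\delta/2}$.
\end{proof}

\noindent{\sc Proof of Corollary \ref{cor:rate}.}

\begin{proof}
By Theorem \ref{theo:rate}, Lemma \ref{lem:exp} and (\ref{eq:fields}), there are $c,C>0$ such that
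\[
c\,n^{(1-\beta)/2}\le\Gamma_n(\lambda)\le C\,n^{(1-\beta)/2}
\]
for all large $n$ and all $\lambda\in\Delta(J)$. By the minimax theorem, a single rule $q'$ has $I_j(P_{q'})\ge c\,n^{(1-\beta)/2}$ for every $j$. If all coordinates of $I(P_{q_n})$ are at least $-D$, mixing in $q'$ with weight $(D/c)\,n^{-(1-\beta)/2}$ gives an IC rule.

Conversely, suppose $I_j(P_{q_n})\le-\delta<0$ and $(1-\varepsilon)q_n+\varepsilon q''$ is IC. Constraint $j$ gives $(1-\varepsilon)\delta\le\varepsilon\,C\,n^{(1-\beta)/2}$, which is the matching lower bound.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abreu, D. and H. Matsushima (1992): ``Virtual implementation in iteratively undominated strategies: complete information,'' {\sl Econometrica}, 60.

Azevedo, E. and E. Budish (2019): ``Strategy-proofness in the large,'' {\sl Review of Economic Studies}, 86.

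Azrieli, Y. and S. Kim (2014): ``Pareto efficiency and weighted majority rules,'' {\sl International Economic Review}, 55.

Berg, S. (1985): ``Paradox of voting under an urn model: the effect of homogeneity,'' {\sl Public Choice}, 47.

Best, J., D. Quigley, M. Saeedi and A. Shourideh (2025): ``Divide or confer: aggregating information without verification,'' working paper.

Bhargava, M., D. Majumdar and A. Sen (2015): ``Incentive-compatible voting rules with positively correlated beliefs,'' {\sl Theoretical Economics}, 10.

Border, K. (1991): ``Implementation of reduced form auctions: a geometric approach,'' {\sl Econometrica}, 59.

B\"orgers, T. and P. Postl (2009): ``Efficient compromising,'' {\sl Journal of Economic Theory}, 144.

Bouchitt\'e, G., G. Buttazzo and P. Seppecher (1997): ``Energies with respect to a measure and applications to low dimensional structures,'' {\sl Calculus of Variations and Partial Differential Equations}, 5.

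Chamberlain, G. and M. Rothschild (1981): ``A note on the probability of casting a decisive vote,'' {\sl Journal of Economic Theory}, 25.

Cr\'emer, J. and R. McLean (1988): ``Full extraction of the surplus in Bayesian and dominant strategy auctions,'' {\sl Econometrica}, 56.

Gerardi, D., R. McLean and A. Postlewaite (2009): ``Aggregation of expert opinions,'' {\sl Games and Economic Behavior}, 65.

Hoffman, A. (1952): ``On approximate solutions of systems of linear inequalities,'' {\sl Journal of Research of the National Bureau of Standards}, 49.

Jackson, M. and H. Sonnenschein (2007): ``Overcoming incentive constraints by linking decisions,'' {\sl Econometrica}, 75.

Kattwinkel, D., A. Niemeyer, J. Preusser and A. Winter (2022): ``Mechanisms without transfers for fully biased agents,'' working paper.

Kattwinkel, D. and A. Winter (2024): ``Optimal decision mechanisms for committees: acquitting the guilty,'' arXiv:2407.07293.

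Kikuchi, K. and Y. Koriyama (2023): ``A general impossibility theorem on Pareto efficiency and Bayesian incentive compatibility,'' arXiv:2303.05968.

Lang, X. and D. Mishra (2022): ``Symmetric reduced form voting,'' arXiv preprint.

Majumdar, D. and A. Sen (2004): ``Ordinally Bayesian incentive compatible voting rules,'' {\sl Econometrica}, 72.

McLean, R. and A. Postlewaite (2002): ``Informational size and incentive compatibility,'' {\sl Econometrica}, 70.

Rahman, D. (2012): ``But who will monitor the monitor?'' {\sl American Economic Review}, 102.

Schmitz, P. and T. Tr\"oger (2012): ``The (sub-)optimality of the majority rule,'' {\sl Games and Economic Behavior}, 74.

Wolinsky, A. (2002): ``Eliciting information from multiple experts,'' {\sl Games and Economic Behavior}, 41.

\endgroup

\end{document}
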